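# A Sharp Overload Threshold for Balanced Clustering with Unsplittable Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the weighted balanced $k$-center problem when demands cannot be split. The elements must be partitioned into at most $k$ clusters, each of total demand at most a common capacity $L$, and the largest radius is to be minimized. Since feasibility alone is NP-hard, some overload of the centers must be allowed. We show that the threshold overload is $6/5$. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm that, in any metric space, finds at most $k$ clusters of demand at most $(6/5+\varepsilon)L$ whose radius is within a constant factor of the optimum for capacity $L$. The algorithm extends to data partitioned among $m$ machines, using $O(mk+k/\varepsilon)$ words of communication. For every overload factor below $6/5$ and every $\eta>0$, approximating the radius of an $n$-element instance within $n^{1-\eta}$ is NP-hard, even in the Euclidean plane.

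## 1 Introduction

Balanced clustering asks for groups of nearby elements, none of which is too large. It arises when data are placed on servers, or customers are assigned to facilities of limited capacity.

In the *weighted balanced $k$-center* problem, each element of a metric space has a demand, and each of $k$ centers has capacity $L$. The aim is to serve all demands while minimizing the longest service distance. Mirjalali and Zarrabi-Zadeh [15] gave a constant-factor distributed algorithm for this problem. Their formulation lets an element divide its demand among several centers, and their analysis depends on this freedom.

Often a demand cannot be divided: a file is stored on one server, and a customer is supplied from one depot. This *unsplittable* version is known in operations research as the capacitated $p$-center problem [16]. It contains bin packing, so even finding a feasible solution is NP-hard. If distances are ignored, an overload of $1+\varepsilon$ removes this obstacle [10]. If capacities are ignored, the radius can be approximated within a factor of 2 [8]. We ask how much overload is needed to approximate the radius when both are present.

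**Related Work.** For unit demands, Bar-Ilan *et al.* [2] gave a 10-approximation. Khuller and Sussmann [13] obtained the factor 6, and the factor 5 when centers may coincide. An *et al.* [1] obtained the factor 9 for non-uniform capacities. In the distributed setting, Bateni *et al.* [3] introduced mapping coresets for balanced clustering. For splittable demands, the algorithm of [15] has factor 49 in general, and $5+\varepsilon$ in doubling metrics.

The rounding theorem of Lenstra *et al.* [14] turns a splittable solution into an unsplittable one of load at most $2L$. Hence an overload of 2 suffices for a constant factor. Smaller overloads have been studied for unsplittable facility location with uniform capacities. There, Bateni and Hajiaghayi [4] obtained a logarithmic factor with overload $1+\varepsilon$, and Behsaz *et al.* [5] obtained constant factors with overloads $3/2$ and $4/3$. These algorithms minimize a sum of costs and do not have to respect a budget of $k$ centers. We are not aware of an earlier result that excludes a constant factor for unsplittable $k$-center at any fixed overload above 1.

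**Our Results.** We prove that the threshold is $6/5$.

- For every fixed $\varepsilon\in(0,1]$, there is a polynomial-time $O(\varepsilon^{-8})$-approximation with at most $k$ centers and overload $6/5+\varepsilon$, in every metric space (Theorem 1).
- The same guarantee is achieved in two rounds, with $O(mk+k/\varepsilon)$ words of communication, when the data are arbitrarily partitioned among $m$ machines (Theorem 2).
- Unless P = NP, no polynomial-time algorithm with at most $k$ centers and overload below $6/5$ has approximation factor $n^{1-\eta}$, for any $\eta>0$. This holds in the plane, with $L=5$ and integer demands (Theorem 3).

The difficulty is that rounding errors in different parts of the space must cancel exactly, since no extra center is available. Below the threshold, arranging this cancellation encodes three-dimensional matching. Above it, we reduce the task to a generalized matching problem in a graph. We add the integer hull of that problem to a configuration LP, and round the LP with bounded error in each region of the space.

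Section 2 gives definitions and tools. Section 3 presents the algorithms, and Section 4 proves the lower bound.

## 2 Preliminaries

An instance consists of a set $S$ of $n$ elements in a metric space $(U,d)$, demands $w(x)\ge0$, an integer $k$, and a capacity $L$. A *clustering* is a partition of $S$ into at most $k$ clusters, each with a center in $U$. Its *load* is the largest total demand of a cluster. Its *cost* is the largest distance from an element to its center. We assume that a clustering of load at most $L$ exists, and write OPT for the optimal cost of such a clustering.

**Definition 1.** *An $(\alpha,\rho)$-approximation is a clustering of cost at most $\alpha\cdot\mathrm{OPT}$ and load at most $\rho L$.*

Our centers can always be chosen inside their own clusters. Thus the results also hold when centers must be distinct elements of $S$.

We use four known facts, all of which come with polynomial-time algorithms. An integer matrix is *bidirected* if the absolute values in each column sum to at most 2.

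- **F1** [14]. A fractional assignment of items of size at most $\sigma$ to bins can be made integral, using only pairs in its support, so that each load grows by at most $\sigma$.
- **F2** [10]. Items can be packed into bins of size $6L/5$ using no more bins than an optimal packing into bins of size $L$.
- **F3** [12]. The vertices of a connected graph can be ordered so that consecutive vertices are at distance at most 3.
- **F4** [7]. For bidirected $M$, a linear function can be minimized over the integer solutions of $Mz=b$ with given lower and upper bounds on $z$. Hence one can also separate over their convex hull [9].

The next lemma follows from the standard decomposition into alternating walks.

**Lemma 1.** *Let $M$ be bidirected, and let $\bar z$ be a convex combination of nonnegative integer solutions of $Mz=b$. For any vector $c$, one can find in polynomial time such a solution $z$ with $c\cdot z\le c\cdot\bar z$ and $\|z-\bar z\|_\infty\le2$.*

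*Proof.* Let $g$ be an integer vector with $Mg=0$ and $|g_j|\ge3$. We claim that $g=e+f$ for integer kernel vectors $e,f$ that agree in sign with $g$ and satisfy $e_jf_j>0$.

Take $|g_\ell|$ copies of each column $\ell$, multiplied by the sign of $g_\ell$. Regard each copy as having at most two ends, each contributing $+1$ or $-1$ to a row. In every row, pair the positive ends with the negative ends. This arranges the copies into paths and cycles, each of which gives a kernel vector. If column $j$ occurs in two of them, take one of the two as $e$. Otherwise, two copies of column $j$ are traversed in the same direction. The segment from the first up to, but excluding, the second gives $e$. This proves the claim.

Choose a bounded box containing the given solutions. Among distributions on nonnegative integer solutions in the box with mean $\bar z$, take one minimizing $\mathbb E\|z\|_2^2$. Suppose two points $z,z'$ of its support differ by at least 3 in some coordinate, and write $z'-z=e+f$ as above. Replacing $z,z'$ by $z+e,z+f$ preserves their sum and lowers the sum of their squared norms by $2e\cdot f>0$, a contradiction.

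Hence the whole support lies within $\ell_\infty$-distance 2 of $\bar z$. One of its points costs at most $c\cdot\bar z$, so F4 finds a suitable solution. □

## 3 Unsplittable Balanced k-Center

Scale the demands so that $L=5$. Fix $\varepsilon\in(0,1]$ and put
$$\delta=\frac1{2\lceil1/\varepsilon\rceil},\qquad N=(4/\delta+1)^4,\qquad t=c_0N,\qquad D=18t^2,\qquad R=10D,$$
where $c_0$ is a sufficiently large absolute integer. Constants hidden in $O(N)$ never depend on $c_0$.

Given a threshold $\Delta$, let $G$ be the graph on $S$ joining elements at distance at most $\Delta$. Let $k_G$ be the least number of cliques of demand at most 5 that partition $G$. We will partition $S$ into at most $k_G$ *bins*, each of demand at most $6+7\delta$ and of diameter $O(R)$ in $G$. Until Theorem 1, all distances are measured in $G$. Algorithm 1 lists the steps, which are explained below.

---
**Algorithm 1** Packing for a threshold graph

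**Input:** The graph $G$ and the demands
**Output:** At most $k_G$ bins of demand at most $6+7\delta$ and diameter $O(R)$

1. Pack each component of diameter at most $6D$ by F2, and delete it.
2. Decompose the large elements into islands, cells, zones and groups.
3. Solve the linear program (L1)–(L6).
4. Divide its solution into regions.
5. Round the numbers of bins of each kind (Lemma 5).
6. Pack the large elements (Lemma 6), and then the small ones (Lemma 7).

---

Since $k_G$ is additive over components, we may assume that every component has diameter greater than $6D$.

**Classes of elements.** An element is *small* if its demand is less than $1+\delta$. Otherwise it is *large*, and its *size* is its demand rounded down to a multiple of $\delta$. Sizes lie in $(1,5]$. A large element is

- a *guest* if its size is at most 2, and a *light* guest if its size is at most $3/2$;
- a *medium* if its size is in $(2,3]$;
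- a *host* if its size is in $(3,4]$ and it is adjacent to a guest;
- a *giant* otherwise.

A *half* is a possibly empty set of total size at most 3. Any two halves, any three guests, or a host with any guest have total size at most 6. On the other hand, a nonempty clique of large elements of total size at most 5 is one of the following:

- a giant alone, or a host with at most one guest;
- two mediums, or one medium with at most two guests, which form a half;
- at most four guests, where any two form a half if there are four.

Two guests that form a half always include a light guest.

**Decomposition.** The *$r$-components* of a set are the components obtained by joining its members at distance at most $r$. A vertex is *rich* if its ball of radius $D$ contains at least $t$ guests, and at least $t$ elements that are mediums or light guests.

An *island* is a 2-component of the guests that has fewer than $9t$ members, none within distance $D+2$ of a rich vertex. Guests outside islands are *regular*. A host is adjacent to exactly one 2-component of guests, and we say that it belongs to that component.

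For an island $K$, let $h(K)$ be the least cost of packing its guests as follows. Each host of $K$ takes one guest for free, a half costs 1, and a bin of size at most 6 costs 2. We compute $h(K)$ by enumeration.

The *keys* are the mediums and the regular light guests. Their $18t$-components are the *cells*. A cell is *closed* if it has fewer than $t$ keys, none within distance $D+2$ of a rich vertex. Other cells are *open*. The mediums adjacent to an island are within distance $18t$ of each other, and we *attach* the island to their cell. An island with no adjacent medium is attached to a new closed cell with no keys.

The *groups* are the $20R$-components of the mediums in open cells. An island attached to an open cell is also attached to the group of its adjacent mediums. For a group or closed cell $X$, put
$$m(X)=(\text{number of mediums in }X)+\sum_{K\text{ attached to }X}h(K).$$

The *zones* are the $20R$-components of the regular guests. A zone is *rich* if it has a guest within distance $R$ of a rich vertex. A host or closed cell belongs to a zone if the host, or a key of the cell, is within distance 1 of a guest of that zone. This zone is unique when it exists.

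A *couple* is a pair of adjacent regular guests that form a half. For each closed cell $C$, fix a maximum family of disjoint couples, each containing a key of $C$. Let $\nu$ be its cardinality, and set
$$o=m(C)\bmod2,\qquad o'=\min(o,\nu),\qquad q_C=\lfloor(\nu-o')/2\rfloor .$$
Put $c_C=o+o'$ if $C$ belongs to a zone, and $c_C=0$ otherwise. Thus $c_C$ guests fit in the spare half of $C$, and its remaining couples can form $q_C$ bins of four guests.

A closed cell *owns* its keys, the members of its fixed couples, and its attached islands with their hosts. An island attached to an open cell owns its guests and hosts. A giant owns itself.

A *configuration* is a possibly empty clique of large elements of total size at most 5, together with an *anchor* vertex within distance 1 of all of them. The *atom* of an owner is the set of configurations containing an element that it owns. Configurations in no atom are *free*. A configuration is *pure* if it consists of one or more regular guests. It is *mixed* if it contains a regular guest and a medium of an open cell.

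**Lemma 2.**

1. *Atoms are disjoint, and mixed configurations are free. The elements and anchors of an atom lie within distance $D$ of one vertex, called its location.*
2. *If a free configuration contains a regular guest and a key, possibly equal, then its elements and anchor are within distance $R$ of a rich vertex.*
3. *A configuration containing a guest or medium within distance $D$ of a rich vertex is free.*

*Proof.* For (1), every member of a fixed couple is within distance 1 of its cell, and distinct cells are more than $18t$ apart. A guest of an island shares configurations only with guests and hosts of that island and with mediums of its cell. Hence no configuration meets two owners, and the atom of a closed cell contains no key of another cell. This also shows that mixed configurations are free. Islands have diameter at most $18t-4$, and closed cells have diameter at most $18t(t-1)$. The bound $D$ follows.

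For (2), let $g$ be the guest. The key is not owned, so its cell is open. If the 2-component of $g$ has fewer than $9t$ members, or the cell has fewer than $t$, then that set comes within distance $D+2$ of a rich vertex. Its diameter is at most $D$, and the claim follows. Otherwise there are $t$ guests and $t$ keys within distance $D$ of $g$, so $g$ is rich.

For (3), the configuration has no giant and lies within distance $D+1$ of the rich vertex. All other owned elements are farther away. □

**The linear program.** There is a weight $x_B\ge0$ for each of the $O(n^5)$ configurations, and we minimize $\sum_Bx_B$. A configuration without a host is *hostless*. The first five constraints are as follows.

- **(L1)** The configurations containing any given large element have total weight 1.
- **(L2)** The configurations anchored within distance 1 of any given vertex have total weight at least 1.
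- **(L3)** Each small element is fractionally assigned to configurations anchored within distance 1 of it. Configuration $B$ receives demand at most $(5-\mathrm{size}(B))x_B$.
- **(L4)** For each island $K$, the hostless configurations meeting $K$ have total weight at least $h(K)$, where those without a medium count twice.
- **(L5)** For each closed cell $C$, let $Q_C$ be the weight of the hostless configurations in its atom, minus $\lceil m(C)/2\rceil$. There is a variable $F_C$ with $0\le F_C\le\min(Q_C,q_C)$. The weighted number of regular guests in these configurations is at most $c_C+3Q_C+F_C$.

For the last constraint, let $P$ range over groups and $A$ over zones, and define:

- $y_P$, the weight of hostless configurations meeting $P$ or an island attached to $P$;
- $u_{PA}$, the weight of mixed configurations meeting both $P$ and $A$;
- $Q_A$, the weight of free pure configurations in $A$, plus $\sum_CQ_C$;
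- $E_A$, the number of guests of $A$, minus the number of its hosts, minus $\sum_Cc_C$.

Here the sums run over the closed cells belonging to $A$. If $A$ is rich, put $r_A=\lceil E_A/2\rceil$. Otherwise put $r_A=2Q$, where $Q$ is the least nonnegative integer with $3Q+\min(Q,\sum_Cq_C)\ge E_A$. Define slack variables $v_P$ and $z_A$ by
$$m(P)+\sum_Au_{PA}+v_P=2y_P,\qquad\quad\sum_Pu_{PA}+2Q_A-z_A=r_A.\tag{1}$$

- **(L6)** The vector $(y_P,u_{PA},Q_A,v_P,z_A)$ lies in the convex hull of the integer solutions of (1) with entries in $[0,3n]$.

System (1) is bidirected, so F4 and the ellipsoid method solve the program in polynomial time.

**Lemma 3.** *The linear program has value at most $k_G$.*

*Proof.* Take an optimal partition into cliques, and anchor each clique at one of its members. Constraints (L1)–(L3) are immediate. The partition induces a packing of each island, which gives (L4).

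Consider a group or closed cell $X$. Let $y$ be the number of hostless configurations that contain a medium of $X$ or meet an island attached to $X$. Let $u$ of them contain a regular guest. Counting two halves in each and using (L4), we get
$$2y\ge m(X)+u.\tag{2}$$

Now let $X=C$ be a closed cell, and put $e=y-\lceil m(C)/2\rceil$. By (2), $e\ge0$ and $u\le o+2e$. If the atom has $Q$ pure configurations in the partition, then $Q_C=e+Q$. Suppose $p_1$ of the $u$ configurations have two guests, and $p_2$ of the pure ones have four. Then
$$p_1+2p_2\le\nu,\qquad p_1\le o'+2e,\qquad p_2\le Q.$$
The middle bound holds because $p_1\le u$, and $p_1=0$ if $o'<o$. The first two bounds give $p_1+p_2\le o'+e+q_C$, and the last two give $p_1+p_2\le o'+e+Q_C$. Set $F_C=\min(Q_C,q_C)$. The number of regular guests in these configurations is at most
$$u+p_1+3Q+p_2\le o+o'+3Q_C+F_C.$$
If $C$ belongs to no zone, there are no such guests. This proves (L5).

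For (L6), inequality (2) gives $v_P\ge0$. A guest of $A$ is with a host, or in the atom of a closed cell, or in a mixed or free pure configuration. By (L5), it follows that $E_A\le2\sum_Pu_{PA}+4Q_A$. If $A$ is not rich, Lemma 2(2) excludes mixed configurations and free configurations of four guests, so $E_A\le3Q_A+\min(Q_A,\sum_Cq_C)$. In both cases $z_A\ge0$. All entries are integers, and they are at most $3n$ because $k_G\le n$ and $r_A\ge-n$. □

**Regions.** Fix an optimal solution of the program. We choose *seeds* greedily in three rounds, continuing each round as long as possible:

1. rich vertices at distance more than $R$ from all earlier seeds;
2. regular guests at distance more than $3R$ from all earlier seeds;
3. arbitrary vertices at distance more than $5R$ from all earlier seeds.

Regard a free configuration as located at its anchor. Assign each atom and each free configuration to the nearest first-round seed, if there is one within distance $2R$ of its location. Failing that, use the nearest seed of the first two rounds, if there is one within distance $4R$. Failing that, use the nearest seed. The configurations assigned to one seed form a *region*. First-round regions are *strong*.

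The elements and anchors of a region lie within distance $5R+D$ of its seed. The regular guests within distance $6R$ of a seed of the first two rounds lie in one zone, and we say that the region belongs to this zone. A region belongs to a group if one of its configurations meets the group or an attached island. There is at most one such group.

**Lemma 4.**

1. *Configurations meeting a guest or host of a zone, and atoms of its closed cells, lie in regions of that zone. A zone is rich exactly when it has a strong region.*
2. *Free configurations containing a regular guest and a key lie in strong regions.*
3. *Every region has weight at least $D$.*
4. *In each region of a zone, the free configurations containing a guest have weight at least $t/4$. In a strong region, so do the free configurations containing a key.*

*Proof.* Every regular guest is within distance $3R$ of a seed of the first two rounds. Every rich vertex is within distance $R$ of a first-round seed. Together with Lemma 2, this gives (1) and (2).

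Each seed receives everything located within distance $R/2$ of it. In particular, it receives all configurations anchored within distance $4D$. A shortest path of length $3D$ starts at the seed. Applying (L2) to every third vertex of this path gives (3).

For strong regions, (4) follows from (L1) and Lemma 2(3), since a configuration has at most four elements. A second-round seed $g$ is more than $2R$ from every rich vertex. As $g$ is regular, its 2-component has at least $9t$ guests within distance $18t$ of $g$. The configurations containing them have weight at least $9t/4$. Each of these that is not free contains a key or a member of a fixed couple. Since $g$ is not rich, fewer than $2t$ such elements are involved. Hence weight at least $t/4$ is free. □

**Rounding the counts.** The seeds of a zone are connected at distance $26R$. By F3, we can order its regions so that consecutive seeds are within distance $O(R)$. Prefixes and intervals refer to this order.

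Each owned element goes to the region of its atom. The LP spreads every other large element fractionally over regions. We assign each such element to one region in its support, so that for every size, the count in each region and in each prefix is rounded up or down. These sets of regions form a laminar family, so the assignment exists by integrality of flows.

For a region $i$ of a zone, let $\gamma_i$ and $\eta_i$ be its LP amounts of guests and hosts of the zone. Let $\gamma_i'$ and $\eta_i'$ be the numbers just assigned to it. In the following definitions, sums run over the closed cells of the zone whose atoms lie in region $i$:

- $c_i=\sum c_C$ and $q_i=\sum q_C$;
- $a_i$ is the weight of free pure configurations with at most three guests, plus $\sum(Q_C-F_C)$;
- $b_i$ is the weight of free pure configurations with four guests, plus $\sum F_C$;
- $u_i$ is the weight of mixed configurations, and $s_i$ is the weight of those with one guest.

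In other regions these quantities are zero. By (L5),
$$\gamma_i\le\kappa_i:=\eta_i+c_i+3a_i+4b_i+2u_i-s_i.\tag{3}$$

For a region $i$ of a group $P$, let $v_i$ be its share of $v_P$. That is, take twice its contribution to $y_P$, and subtract $u_i$, its LP amount of mediums of $P$, and $h(K)$ for each of its islands attached to $P$. Constraint (L4) gives $v_i\ge0$. Put $v_i=0$ in regions with no group.

We write $\kappa_i'$ for the expression in (3) with $\eta_i,a_i,b_i,u_i,s_i$ replaced by their primed versions.

**Lemma 5.** *One can compute nonnegative integers $a_i',b_i',u_i',s_i',v_i'$, each within $O(N)$ of its unprimed value and with $s_i'\le u_i'$, such that:*

1. *We have $b_i'\le q_i$ unless region $i$ is strong, and $u_i'=0$ unless it is strong and belongs to a group. Moreover, $a_i'=b_i'=0$ outside zones and $v_i'=0$ outside groups.*
2. *For each group $P$, the number $m(P)+\sum_i(u_i'+v_i')$, summed over its regions, is an even integer $2y_P'$, and*
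$$\sum_Py_P'+\sum_i(a_i'+b_i')\le\sum_Py_P+\sum_AQ_A.$$
3. *By passing $O(N)$ guests between each pair of consecutive regions, we can leave at most $\kappa_i'$ regular guests in every region $i$.*

*Proof.* Refine system (1) as follows. Replace the variables $u_{PA}$ by variables $u_i$ for the strong regions that belong to a group, and regard the other $u_i$ as zero. In each zone, add prefix variables with $\pi_i=\pi_{i-1}+u_i$ and $\pi_0=0$, and use the last of them in the equation of the zone. The new system is bidirected.

The LP values lie in its integer hull. To see this, sample an integer solution using (L6), and send each unit of $u_{PA}$ to a region of $P$ and $A$ with probability proportional to its LP value $u_i$. The expectation is the refined LP vector.

Apply Lemma 1 with objective $\sum y_P+\sum Q_A$. This gives integers $y_P',Q_A',v_P',u_i'$ within 2 of their LP values, and the same bound holds for the prefix sums of $u_i'$. Divide $v_P'$ among the regions of $P$ into nonnegative integers $v_i'=v_i\pm O(1)$.

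Now fix a zone $A$. Define $a_i'$ and $b_i'$ by rounding down the prefix sums of $a_i$ and of $b_i$. Then $b_i'\le\lceil b_i\rceil$, which is at most $q_i$ outside strong regions by Lemma 4(2). Put $s_i'=\min(u_i',\lfloor s_i\rfloor)$. Make $\sum_i(a_i'+b_i')=Q_A'$ by $O(1)$ unit changes, never increasing any $b_i'$. By (3), the prefix bounds, and $s_i'\le s_i$, every interval $I$ satisfies
$$\sum_{i\in I}(\kappa_i'-\gamma_i')\ge-O(N).\tag{4}$$

While the sum over the whole zone is negative, perform one of two operations. Either decrease a positive $s_i'$ by one, or move one unit from a positive $a_i'$ to some $b_j'$, where $j$ is strong or $b_j'<q_j$. Each operation raises the sum by one.

If neither is possible, the sum equals $2\sum_iu_i'+4Q_A'-E_A$ in a rich zone, and $3Q_A'+\min(Q_A',\sum_Cq_C)-E_A$ in any other zone. Both are nonnegative by the choice of $r_A$. Thus $O(N)$ operations make the sum nonnegative, and (4) still holds. This establishes claims 1 and 2.

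For claim 3, view the ordered regions as a path with edge capacities equal to the bound in (4). The total excess of guests is nonpositive. In any proper subset of regions, each maximal interval has its own outgoing edge, whose capacity covers its excess. The max-flow min-cut theorem gives the required integral flow. □

**Building the bins.** In the next lemma, the *cost* of a region is the number of its bins plus half the number of its unpaired halves. A *slot* is a space of size 2, which can hold any guest.

**Lemma 6.** *After the transfers of Lemma 5, the large elements of each region $i$ can be packed into halves and bins of size at most 6. The cost is the number of its hosts and giants, plus*
$$\sum_C\lceil m(C)/2\rceil+a_i'+b_i'+\frac12\Big(\mu_i'+\sum_Kh(K)+u_i'+v_i'\Big).\tag{5}$$
*Here $C$ ranges over its closed cells, $K$ ranges over its islands attached to a group, and $\mu_i'$ counts its mediums from open cells. Only regions of a group have unpaired halves, and every region with $\mu_i'>0$ has at least one.*

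*Proof.* The *pattern* of a configuration is its multiset of sizes. There are at most $N$ patterns. If a pattern has weight $p$ among the free configurations of the region, form $\lfloor p\rfloor$ *standard sets* of that pattern from the unowned elements assigned to the region. There are enough elements, since for each size the number needed is an integer not exceeding the LP amount.

We first prepare the following bins and halves.

- Each giant gets a bin. Each host of the zone gets a bin with one slot.
- Each island is packed optimally, as in the definition of $h$.
- In a closed cell $C$, each medium forms a half. If $m(C)$ is odd, add a half containing a fixed couple, one slot, or nothing, according as $c_C$ is 2, 1 or 0. Pair up the halves of $C$ and its islands.
- Create $a_i'$ bins with three slots, $s_i'$ halves with one slot, and $v_i'$ empty halves.
- Create $b_i'$ bins for four guests. For each, use two unused fixed couples of a closed cell, or a standard set of four guests with its smallest guest replaced by a slot. When these run out, use *substitutes*: bins with three slots.
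- Create $u_i'-s_i'$ places for two guests. For each, use a bin holding a standard set of a medium and two guests, with the smaller guest replaced by a slot. Leave one such set unused if any exists. When these run out, use substitutes: halves with one slot.
- Each remaining medium forms a half.

Replacing a guest by a slot adds less than 1 to the size, so all size bounds hold. The cost and the claims about halves are as stated.

Call a regular guest *loose* if it has not been placed. Every standard set containing a guest has its smallest guest loose. By Lemma 4(4), a region of a zone has at least $t/4-N$ loose guests, so it can take its $O(N)$ exports from among them. Imported guests are also loose.

Define the *room* of the region as the number of placed regular guests plus the number of slots. It suffices to make the room at least the number of regular guests. The room equals $\kappa_i'$ minus the number of substitutes. By Lemma 5, only strong regions have substitutes, and each has $O(N)$ of them.

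A strong region has at least $t/4-N$ standard sets containing a guest, and at least $t/4-N$ containing a key. We use the first of the following cases that applies.

*Case 1: at least $t/20$ standard sets contain a light guest.* At least $t/20-O(N)$ light guests are still loose. Fill each substitute bin with four of them and each substitute half with two. The room becomes $\kappa_i'$.

*Case 2: at least $t/20$ standard sets consist of one or two guests.* Then (3) has slack at least $t/20$. The room is at least $\kappa_i-O(N)$ and the number of regular guests is at most $\gamma_i+O(N)$, so no change is needed.

*Case 3: at least $t/20$ standard sets have exactly one medium and no light guest.* Such a set has at most one guest, so $s_i+v_i\ge t/20$. Hence $t/20-O(N)$ halves are empty or consist of one slot. Replacing two of them by a bin with three slots increases the room. Repeat this $O(N)$ times.

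*Case 4: otherwise.* At least $t/20$ standard sets consist of two mediums, the smaller of which has size at most $5/2$. At least $t/20$ standard sets have no light guest and consist of a host with a guest, or of three guests. Removing a guest from such a set leaves a host, or a pair of guests, of size less than $7/2$. One of these two kinds occurs at least $t/40$ times.

- Given two such hosts, replace their slots by two of the smaller mediums, and open a bin with three slots.
- Given two such pairs, put each in a bin with one of the smaller mediums, and delete a bin with three slots. Here $a_i'\ge t/40-O(N)$, and all but $O(N)$ of the pairs are still loose.

Either change adds one to the room, and it can be repeated $O(N)$ times.

All these changes preserve the cost, and some medium remains an unpaired half if $\mu_i'>0$. Finally, put the loose guests into the slots. □

**Lemma 7.** *Algorithm 1 returns at most $k_G$ bins, each of demand at most $6+7\delta$ and diameter $O(R)$.*

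*Proof.* In every region that has unpaired halves, pair them until one or two remain. By (5) and Lemma 5, the costs of the regions of a group sum to an integer, so an even number of halves remains in the group. Every medium of the group lies in a region that retains a half, and every region of the group has its seed within distance $6R$ of such a medium. Hence the regions that retain halves are connected at distance $O(R)$. Order them by F3, and pair consecutive halves into *shared* bins.

Let $Y_i$ be the LP weight of region $i$. Let $e_i$ be the weight of its empty configurations, plus $Q_C$ for each of its closed cells that belongs to no zone. Sorting configurations by kind shows that $Y_i-e_i$ is exactly the cost in Lemma 6, with LP amounts in place of the integer counts. Thus each region has cost $Y_i-e_i\pm O(N)$. By Lemma 5, the costs sum to at most $\sum_i(Y_i-e_i)$.

Give region $i$ another $\lfloor e_i\rfloor$ empty bins. The total number of bins is at most $\sum_iY_i\le k_G$, and region $i$ has at least $Y_i-O(N)$ unshared bins.

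It remains to pack the small elements. Let $W_i$ be the weighted total size of the configurations of region $i$. Its unshared bins hold total size at most $W_i+O(N)$. Their unused space below the level $5+\delta$ is therefore at least
$$(5+\delta)(Y_i-O(N))-W_i-O(N)\ \ge\ 5Y_i-W_i,$$
since $\delta Y_i\ge\delta D\ge18t$. By (L3), this space fractionally accommodates the small elements that the LP assigns to the region. Round the resulting assignment by F1.

Counting large elements by size, each bin now holds at most $6+2\delta$. A bin has at most five large elements, so its true demand is at most $6+7\delta$. All its elements are within distance $O(R)$ of one seed. □

**Theorem 1.** *For every fixed $\varepsilon\in(0,1]$, a deterministic polynomial-time algorithm computes an $(O(\varepsilon^{-8}),\,6/5+\varepsilon)$-approximation for unsplittable balanced $k$-center with a uniform capacity, in any metric space.*

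*Proof.* Run Algorithm 1 for $\Delta=0$ and for every pairwise distance $\Delta$. Keep the smallest threshold that yields at most $k$ bins, and choose any member of each nonempty bin as its center.

If $\Delta$ is the largest cluster diameter in an optimal solution, then $k_G\le k$ and $\Delta\le2\,\mathrm{OPT}$. By Lemma 7, the cost is $O(R)\cdot\mathrm{OPT}=O(\varepsilon^{-8})\cdot\mathrm{OPT}$. The load is at most $6+7\delta\le5(6/5+\varepsilon)$. □

The distributed version uses mapping coresets as in [3, 15]. We merge only small demands, and only into small bundles.

**Theorem 2.** *Suppose $S$ is arbitrarily partitioned among $m$ machines. The guarantee of Theorem 1 can be achieved deterministically with one message from each machine to a coordinator and one reply. The total communication is $O(mk+k/\varepsilon)$ words, where a word holds a point or a number.*

*Proof.* Put $\theta=\varepsilon/6$. Each machine selects up to $k$ representatives by farthest-point traversal [8], and moves every element to its nearest representative. If an element moves by $r>0$, then some $k+1$ elements are pairwise at least $r$ apart. Two of them share an optimal cluster, so $r\le2\,\mathrm{OPT}$.

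At each representative, greedily merge the elements of demand at most $\theta L$ into bundles of demand at most $2\theta L$, all but at most one exceeding $\theta L$. Send the bundles and the remaining elements to the coordinator as weighted points. The total demand is at most $kL$, so at most $mk+k/\theta$ points are sent.

An optimal solution assigns these points to centers within distance $3\,\mathrm{OPT}$, and splits only bundles. By F1, they have an unsplittable clustering of that cost and of load at most $(1+2\theta)L$. The coordinator applies Theorem 1 with this capacity and accuracy $\theta$, and returns the cluster of each point. The load is at most $(6/5+\theta)(1+2\theta)L\le(6/5+\varepsilon)L$. Undoing the moves adds at most $2\,\mathrm{OPT}$ to the cost. □

## 4 Hardness in the Euclidean Plane

Bounded dimension improves the known distributed guarantee for splittable demands [15]. We now show that it does not lower the overload threshold. As in the hardness results of [14], we reduce from three-dimensional matching.

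**Theorem 3.** *Let $1\le\rho<6/5$ and $\eta>0$. Unless P = NP, no polynomial-time algorithm computes an $(n^{1-\eta},\rho)$-approximation for unsplittable balanced $k$-center. This holds in the Euclidean plane, with $L=5$ and demands in $\{1,2,3,4\}$.*

*Proof.* An instance of three-dimensional matching consists of disjoint sets $X,Y,Z$ of $q$ symbols each, and a family of triples from $X\times Y\times Z$. Deciding whether some of the triples partition the symbols is NP-complete, even when the incidence graph is planar with maximum degree 3 [6].

Embed this graph in a grid of polynomial size, with edges drawn as internally disjoint grid paths [17]. After refining the grid, choose an interior grid point of each path as its *junction*. Cutting at the junctions gives a tree $A_e$ around each symbol $e$ and a tree $B_\tau$ around each triple $\tau$. Scale the drawing by an integer $M$. Any two trees are now at distance at least $M$, except that $A_e$ and $B_\tau$ share a junction when $e\in\tau$.

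Place elements as follows:

- demands 4 and 1 at each lattice point of each $A_e$;
- demands 3 and 2 at each lattice point of each $B_\tau$;
- two extra demands 1 at each symbol of $X\cup Y$, and one at each symbol of $Z$.

Perturb the elements by at most $1/4$ to make them distinct. The total demand is a multiple of 5, and we define $k$ so that it equals $5k$.

Suppose a perfect matching exists. Begin with the pairs $\{4,1\}$ and $\{3,2\}$ as clusters. A spare demand can be carried along a path of its tree: it moves one step and displaces the equal demand there, which then moves one step, and so on.

For each triple $\tau=(x,y,z)$ of the matching, carry the extra demands of $x$, $y$ and $z$ to their junctions with $B_\tau$. At the junctions of $x$ and $y$, replace the cluster $\{3,2\}$ by $\{3,1,1\}$. Carry the two released demands 2 to the junction of $z$, and form the cluster $\{2,2,1\}$ there. Every cluster has demand 5, and no element moves more than two steps. Hence there are $k$ clusters, and $\mathrm{OPT}\le5$.

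Conversely, consider a clustering of load at most $5\rho<6$ and cost less than $(M-1)/2$. Demands are integers and sum to $5k$, so every cluster has demand exactly 5. A cluster meets at most one tree $A_e$ and at most one tree $B_\tau$. If it meets both, then $e\in\tau$.

Each demand 4 is therefore paired with a demand 1 of its own tree. This leaves two units in $A_e$ for $e\in X\cup Y$, and one for $e\in Z$. They cannot fill a cluster alone, so each joins elements of an incident tree $B_\tau$. The total demand of $B_\tau$ is divisible by 5, and hence so is the number of units it receives. Only $2+2+1=5$ units are available to it, so it receives either none or all of them. The triples that receive units form a perfect matching.

Thus any approximation factor below $(M-1)/10$ decides the matching instance. We have $n\le pM$, where $p$ is polynomial in the size of that instance. Choosing $M$ as a sufficiently large fixed power of $p$ gives $n^{1-\eta}<(M-1)/10$. □

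## 5 Conclusion

For balanced $k$-center with a uniform capacity and unsplittable demands, every fixed overload above $6/5$ permits a constant approximation factor, also on distributed data. Below $6/5$, even a factor $n^{1-\eta}$ is NP-hard. The overload of exactly $6/5$ remains open. Our factor $O(\varepsilon^{-8})$ is far from the lower bound of 2 inherited from $k$-center [11], and we do not know whether it must depend on $\varepsilon$. The threshold for non-uniform capacities is also open.
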